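# Revenue Sharing under Net-neutrality with Monotone Contracts: Efficiency, Over-investment and Collapse at Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content Providers (CPs) can finance network upgrades by sharing revenue with an Internet Service Provider (ISP) whose effort they cannot observe. If the ISP must treat all $n$ CPs equally, its effort is a public good, and linear contracts are known to give an investment that is too low and vanishes as $n$ grows. We study this game when the CPs may offer any nonnegative, nondecreasing contract of at most linear growth. We assume risk-neutral players, a known strictly convex cost, monetization rates in a fixed range, and Gaussian demand noise with small standard deviation $\sigma$.

For every $n$, the quality in every pure equilibrium is either zero or within $O(\sigma\sqrt{\log(1/\sigma)})$ of
$$\max\{q^\circ,\ \sigma\sqrt{2\log n}\},$$
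where $q^\circ$ is the efficient common quality. Equilibria with positive quality exist while this value stays a fixed distance below the break-even quality, and do not exist once it reaches that quality. Neutrality therefore supports nearly efficient investment for exponentially many CPs, then causes over-investment, and finally causes collapse. For any fixed noise level and large $n$, nearly efficient investment is an equilibrium if each CP can contract on order $\log n$ demand measurements, and we find the sharp constant.

## I. Introduction

Better Quality of Service (QoS) raises the demand for content, so CPs have a reason to pay for part of the access network. They cannot monitor what the ISP does with the money, and must tie their payments to the demand that they observe. This is a moral hazard problem with several principals and one agent. A neutrality rule adds a second difficulty, because whatever one CP buys is delivered to all the others.

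Malik, Hanawal, Hayel and Nair [1] formulate this problem for general sharing functions and solve it for linear ones. They find a tragedy of the commons. With two or more identical CPs, neutrality lowers investment and hurts every player, and the surplus of each CP tends to zero as their number grows. They close by asking what a regulator could do to recover the non-neutral payoffs without giving up neutrality.

It matters for policy whether this loss comes from neutrality or from the form of the contract. To separate the two, we let each CP choose its whole sharing function, subject to monotonicity and limited liability of the ISP. The ISP's objective is then no longer concave, and a CP may exploit both small adjustments and large jumps in its effort.

We work with risk-neutral players, commonly known costs, Gaussian noise and pure strategies. The CPs may have different monetization rates within a fixed range. Our results are as follows.

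- For small noise and any number of CPs, we determine the form of the contracts and the quality in all equilibria with positive investment. Every CP pays a fixed bonus when its demand reaches a target. The quality is slightly above $\max\{q^\circ,\sigma\sqrt{2\log n}\}$. In particular, a neutral ISP that invests at all never under-invests.
- For small noise, we construct exact equilibria whenever this quality is bounded away from, and below, the break-even quality $\bar q$. This gives two sharp thresholds. Efficiency ends at $\log n\approx (q^\circ)^2/2\sigma^2$, and investment ends at $\log n\approx\bar q^{\,2}/2\sigma^2$. As in [1], zero investment is also an equilibrium once $n$ exceeds a constant.
- For identical CPs and the logarithmic demand of [1], symmetric equilibria with positive investment over-invest at every noise level, and disappear for large $n$.
- We give an answer to the regulator's question for large markets. At any fixed noise level, contracting on $k\to\infty$ demand measurements supports efficient neutral investment exactly when $k/\log n$ is asymptotically at least an explicit constant.

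Section II describes the model. Section III characterizes the equilibria, and Section IV compares the two regimes. Section V discusses regulation and the limits of the analysis. All proofs are in the appendix.

### A. Related works

The closest works are [1] and its sequel [2], which argues for relaxing the neutrality constraint. We keep the constraint and enlarge the set of contracts.

Common agency with a hidden action goes back to Bernheim and Whinston [3]. Lefebvre and Martimort [4] show that limited liability creates free-riding among principals when the outcome is the success or failure of a reform. Maier and Ottaviani [5] study the sharing of performance measures by two principals who use linear schemes. Recent work treats robustness [6] and the computation of stable linear contracts [7]. We are not aware of an earlier characterization for general monotone contracts that is uniform in the number of principals, or of the over-investment phase.

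When the action is observed, efficient equilibria exist [8], and making each contributor pivotal is a familiar way to finance a public good [9]. Such games usually have many inefficient equilibria too. Martimort and Stole [10] study them when the agent is privately informed.

Several ingredients come from the single-principal problem. The monotonicity restriction follows Innes [11]. Bonus contracts under limited liability appear in [12], [13], and the use of the unbounded Gaussian likelihood ratio is due to Mirrlees [14]. Frick, Iijima and Ishii [15] show that binary contracts make the agency cost decay exponentially in the amount of data, at a Kullback–Leibler rate. Our thresholds arise from the balance between a rent of that kind and the $1/n$ influence of a single principal. The sign-change argument in Lemma 1 is of the type developed in [16].

## II. Problem Description

One ISP connects end users to $n$ CPs. We measure the ISP's effort for $\mathrm{CP}_i$ by the mean demand increment $q_i\ge0$ that it produces, and call $q_i$ the *quality*. It costs the ISP $C(q_i)$. The function $C$ is three times continuously differentiable, with
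$$C(0)=0,\qquad C'(0)>0,\qquad C''>0,\qquad C'(q)\to\infty\ \text{ as } q\to\infty .$$
In [1], effort $a$ costs $ca$ and yields $q=\log(1+a)$. This is the case $C(q)=c(e^q-1)$, which we call the *logarithmic model*.

**Demand and Revenue:** The demand increment of $\mathrm{CP}_i$ is $D_i=q_i+\sigma Z_i$, where the $Z_i$ are independent standard normal variables. Its revenue is $r_iD_i$. The rates $r_i$ lie in a fixed interval $[r_-,r_+]$ with $r_->C'(0)$, and $r$ denotes their mean. All parameters are common knowledge.

### A. Monotone Contracts

A *contract* is a nondecreasing function $s:\mathbb R\to[0,\infty)$ of at most linear growth. $\mathrm{CP}_i$ pays the ISP $s_i(D_i)$. Nonnegativity is limited liability, and monotonicity ensures that the ISP never gains by suppressing demand. We identify contracts that agree almost everywhere. The expected payment
$$v_i(q)=\mathbb E\,[s_i(q+\sigma Z_i)]$$
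is smooth and nondecreasing. A *bonus contract* has the form $s(x)=B\,\mathbf 1\{x\ge y\}$ with $B>0$ and $y\in\mathbb R$.

### B. Utilities and Objective

All players are risk neutral. (The ISP in [1] is risk averse, but the linear equilibria found there do not depend on its risk aversion.) $\mathrm{CP}_i$ obtains $r_iq_i-v_i(q_i)$, and the ISP obtains $\sum_i(v_i(q_i)-C(q_i))$. The social utility $SU$ is the sum of all these utilities.

The CPs choose contracts simultaneously, and the ISP then chooses a best response. It can always choose zero effort, so its participation constraint holds automatically. An *equilibrium* is the outcome of a pure subgame perfect equilibrium. That is, it consists of contracts and a best response such that no CP has another contract that gives it strictly more at every resulting best response. Our necessary conditions thus hold for any tie-breaking by the ISP. The equilibria that we construct survive even if ties are broken in favor of the deviating CP, as in [1].

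### C. Neutral vs Non-Neutral regime

In the *non-neutral* regime the $q_i$ are unrestricted. In the *neutral* regime they must equal a common $q$, and the ISP maximizes
$$U(q)=\sum_{i=1}^n v_i(q)-nC(q).$$
We write $q^*$ for the equilibrium quality and call the equilibrium *positive* if $q^*>0$.

The social utility per CP in the neutral regime is $rq-C(q)$. The *efficient quality* $q^\circ=q^\circ(r)$ and the *break-even quality* $\bar q=\bar q(r)>q^\circ$ are defined by
$$C'(q^\circ)=r,\qquad C(\bar q)=r\bar q .$$
We also put
$$\theta=\sigma\sqrt{2\log n},\qquad L=\sqrt{2\log(1/\sigma)}\quad(\sigma<1).$$

## III. Equilibrium Contracts

### A. Neutral regime

Our main result describes all positive equilibria.

**Theorem 1.** *There is $\sigma_0>0$, depending only on $C,r_-,r_+$, such that for all $\sigma\le\sigma_0$ and all $n\ge1$, every positive equilibrium of the neutral regime has the following properties.*

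1. *Every CP offers a bonus contract, and $v_i'(q^*)>r_i$.*
2. *The ISP's best responses are exactly $0$ and $q^*$. Its utility is at most $n\exp(-(q^\circ)^2/3\sigma^2)$.*
3. *The quality satisfies $q^*<\bar q$ and*
$$\max\{q^\circ,\theta\}<q^*\le\max\{q^\circ,\theta\}+4\sigma L .$$

The next theorem shows that such equilibria exist in essentially the whole range that Theorem 1 permits.

**Theorem 2.** *For every $\varepsilon>0$ there is $\sigma_\varepsilon>0$, depending only on $\varepsilon,C,r_-,r_+$, such that a positive equilibrium exists whenever $\sigma\le\sigma_\varepsilon$ and $\theta\le\bar q-\varepsilon$. It can be chosen with bonuses and targets*
$$B_i=\frac{r_i}{r}\,C(q^*)+o(1),\qquad y_i=q^*-o(1),$$
*so that $\mathrm{CP}_i$ obtains $\frac{r_i}{r}(rq^*-C(q^*))+o(1)$. The error terms tend to zero with $\sigma$, uniformly in $n$ and the $r_i$.*

In this equilibrium the CPs share the cost approximately in proportion to their revenues. For small $\sigma$ we have $B_i<r_iy_i$, so a bonus is paid only when the realized revenue covers it.

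The noise is essential to Theorem 1. Suppose that $\sigma=0$, the CPs are identical and $nC'(0)\ge r$. Then every $q\in[0,\bar q]$ is an equilibrium quality, supported by the contracts $C(q)\mathbf 1\{x\ge q\}$. Each CP is pivotal, and no CP can profitably buy extra quality alone. A small amount of noise leaves only zero and a short interval of this continuum.

### B. Non-neutral regime

The non-neutral game splits into $n$ games with one CP each, for which $\theta=0$.

**Corollary 1.** *For small $\sigma$, the non-neutral regime has an equilibrium, and every equilibrium satisfies $q^\circ(r_i)<q_i\le q^\circ(r_i)+4\sigma L$ for all $i$.*

### C. The effect of number of CPs

**Theorem 3.** *Fix the mean rate $r$. In parts 1 and 2, let $\sigma\to0$ and let $n$ vary so that $\theta\to\theta_\infty$.*

1. *(Efficiency.) If $\theta_\infty\le q^\circ$, positive neutral equilibria eventually exist, and their qualities converge to $q^\circ$.*
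2. *(Over-investment.) If $q^\circ<\theta_\infty<\bar q$, positive neutral equilibria eventually exist, and their qualities converge to $\theta_\infty$.*
3. *(Collapse.) For small $\sigma$ and all $n\ge\exp(\bar q^{\,2}/2\sigma^2)$, the only neutral equilibrium has zero contracts and zero quality.*

*For every $\sigma$, zero contracts and zero quality form an equilibrium whenever $nC'(0)\ge r_+$.*

The reason for the three phases is as follows. The ISP is indifferent between investing and doing nothing, so every CP is pivotal. The ISP's only rent comes from the chance of earning a bonus without effort, which has exponential order $e^{-q^2/2\sigma^2}$. A CP can cut its part of this rent by raising its target. Doing so steepens the ISP's incentives and pushes the quality above the level that the CP wants to pay for.

The CP keeps the whole saving, but its effect on the common quality is proportional to $1/n$. Targets therefore escalate until $ne^{-q^2/2\sigma^2}$ is no longer large, that is, until $q\ge\theta$. If this quality costs more than it earns, no investment can be sustained. Note that $q^2/2\sigma^2$ is the Kullback–Leibler divergence between the demand distributions with and without investment.

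For the model of [1], part of this picture holds without small noise.

**Proposition 1.** *Consider the logarithmic model with identical CPs and any $\sigma>0$. There is $g_0>0$, independent of $n$, such that every positive neutral equilibrium in which all CPs offer the same contract satisfies*
$$r+ng_0\le ce^{q^*}<ce^{\bar q}.$$
*Hence such an equilibrium has $q^*>q^\circ$, and none exists for large $n$.*

## IV. Neutral regime v/s Non-neutral regime

### A. Social Utility

Let $w(x)=\max_q(xq-C(q))$ and $q_0=\max\{q^\circ,\theta\}$.

**Corollary 2.** *For small $\sigma$, any non-neutral equilibrium and any positive neutral equilibrium satisfy*
$$\frac{SU^{NN}-SU^{N}}{n}=\Big[\frac1n\sum_i w(r_i)-w(r)\Big]+\Big[w(r)-rq_0+C(q_0)\Big]+O(\sigma L).$$

The first bracket is the cost of giving unequal CPs the same quality, which even a planner bound by neutrality would bear. It vanishes for identical CPs, and equals $\frac1n\sum_i r_i\log(r_i/r)$ in the logarithmic model. The second bracket is the strategic loss, and it is zero for $n\le\exp((q^\circ)^2/2\sigma^2)$. With linear contracts, by contrast, neutrality already causes a loss for two identical CPs, however small the noise [1, Theorem 3].

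### B. Disclosure of demand

Under neutrality, every CP's demand measures the same effort. Suppose that each demand has noise of arbitrary fixed standard deviation $\sigma_1$, and that the regulator lets each CP contract on $k\le n$ demands, including its own. Contracts are nonnegative, nondecreasing in each demand, and of at most linear growth.

**Corollary 3.** *Fix $r$ and $\sigma_1$. Let $n,k\to\infty$ with $k/\log n\to\gamma\in[0,\infty]$.*

1. *There are neutral equilibria with $q^*\to q^\circ$ if and only if $\gamma\ge2\sigma_1^2/(q^\circ)^2$. In that case all positive equilibria have this limit.*
2. *If $\gamma<2\sigma_1^2/\bar q^{\,2}$, zero investment is eventually the only neutral equilibrium.*
3. *Consider the logarithmic model with identical CPs and $\gamma\ge2\sigma_1^2/(q^\circ)^2$. Take any non-neutral equilibrium with contracts on own demand, either monotone or linear as in [1]. For large $n$, every positive neutral equilibrium has strictly higher social utility. The equilibrium of Theorem 2, together with suitable unconditional fees from the CPs to the ISP, makes every player strictly better off.*

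The equilibrium of Theorem 2 uses only the average of the $k$ demands. For $k=n$ it is therefore enough to publish the total traffic.

## V. Conclusions and Regulatory Issues

With general monotone contracts and small Gaussian noise, the gradual under-investment found for linear contracts does not occur. A neutral ISP invests either nothing or approximately $\max\{q^\circ,\sigma\sqrt{2\log n}\}$. What limits a neutral network is the precision of its measurements relative to the logarithm of the number of CPs. This suggests that a regulator should treat the publication of traffic data as a complement to a neutrality rule.

Disclosure does not remove the equilibrium with zero investment, so the CPs must still coordinate on investing. We have not decided existence when $\theta$ is just below $\bar q$, and we have not studied mixed strategies. The proofs also use Gaussian noise, risk neutrality and a known cost. Risk aversion would make steep contracts expensive, and private costs would weaken the pivotal role of each CP. Either could change the thresholds.

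## Appendix

### A. Preliminary lemmas

Lemmas 1–4 hold for every $\sigma>0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The ratio $h=\varphi/\Phi$ decreases strictly from $\infty$ to $0$.

At a reference quality $q$, a bonus contract $(B,y)$ has *margin* $t=(q-y)/\sigma$. Its expected payment $v$ has value $T=B\Phi(t)$ and slope $S=B\varphi(t)/\sigma$ at $q$. Since $\sigma S/T=h(t)$, the map $(B,y)\mapsto(T,S)$ is a homeomorphism onto $(0,\infty)^2$. Moreover,
$$v'(q+\sigma x)=Se^{-tx-x^2/2},\qquad v''(q+\sigma x)=-\frac S\sigma(t+x)e^{-tx-x^2/2}.\tag{1}$$

In a positive equilibrium write $T_i=v_i(q^*)$, $S_i=v_i'(q^*)$ and $R_i=v_i(0)$. Since $U(q)\to-\infty$, the function $U$ has a largest maximizer $q^+$. A CP secures a nonnegative utility by offering nothing, and $q^*$ maximizes $U$. Hence
$$T_i\le r_iq^*,\qquad \sum_iT_i\ge nC(q^*)+\sum_iR_i,\qquad \sum_iS_i=nC'(q^*).\tag{2}$$
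Some contract is nonzero, so $\sum_iR_i>0$. It follows that $q^*<\bar q$.

**Lemma 1.** *Let $s$ be a nonconstant contract that is not a bonus contract, with expected payment $v$. Let $b$ be the expected payment of the bonus contract with the same value and slope at $q$. Then $b(q')<v(q')$ for all $q'\ne q$, and $b''(q)<v''(q)$.*

*Proof.* The bonus contract exists because $v(q),v'(q)>0$. Put $d(x)=s(x)-B\mathbf 1\{x\ge y\}$ and let $Y\sim N(q,\sigma^2)$. Equality of values and slopes gives $\mathbb E[d(Y)\ell(Y)]=0$ for every affine $\ell$.

The function $d$ is nonnegative below $y$ and nondecreasing above $y$. So for some $y'\in[y,\infty]$ it is nonpositive on $(y,y')$ and nonnegative outside $[y,y']$. If $y'=y$, taking $\ell=1$ shows that $d=0$ almost everywhere. If $y'=\infty$, taking $\ell(x)=x-y$ shows the same. Thus $y<y'<\infty$.

For a strictly convex $f$, let $\ell$ be its chord through $y$ and $y'$. Then $d\cdot(f-\ell)$ is nonnegative and not almost everywhere zero, so $\mathbb E[d(Y)f(Y)]>0$. Apply this to the likelihood ratio of $N(q',\sigma^2)$ to $N(q,\sigma^2)$, and to $f(x)=((x-q)^2-\sigma^2)/\sigma^4$. ∎

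**Lemma 2.** *In a positive equilibrium:*

(a) *$v_i(q^+)-v_i(q^*)\ge r_i(q^+-q^*)$ for every $i$.*

(b) *If $q^+=q^*$, then $S_i\ge r_i$ for every $i$.*

(c) *Every contract is zero or a bonus contract.*

(d) *If $U''(q^*)<0$, then $q^*$ is not the only maximizer of $U$.*

*Proof.* Let $b$ be the expected payment of a bonus contract, and let $\mathrm{CP}_i$ add $\eta$ times this contract to its own. The function $b$ is bounded and strictly increasing. So every maximizer $q_\eta$ of $U+\eta b$ is at least $q^+$, and these maximizers tend to $q^+$ as $\eta\downarrow0$. The CP's utility tends to $r_iq^+-v_i(q^+)$, which proves (a).

For (b), suppose that $S_i<r_i$, and let $M>0$ bound $|U''|$ near $q^*$. Then $\eta b'(q_\eta)=-U'(q_\eta)\le M(q_\eta-q^*)$. The CP therefore gains at least
$$\eta\Big[\frac{r_i-S_i}{M}\,b'(q^*)-b(q^*)+o(1)\Big]\qquad(\eta\downarrow0).$$
A high target makes $b'(q^*)/b(q^*)$ arbitrarily large, so the gain can be made positive.

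Next, suppose that a CP uses a bonus contract and that $q^*$ is the unique maximizer of the ISP's objective, with negative second derivative. The CP can lower the value at $q^*$ slightly while keeping the slope. This changes the objective and its first two derivatives by uniformly small amounts and keeps $q^*$ critical. So $q^*$ remains the unique maximizer, and the CP gains.

By Lemma 1, a CP whose contract is neither constant nor a bonus contract can reach this situation without changing its utility. A CP with a positive constant contract can replace it by a tiny bonus and obtain nearly $r_iq^+$. This proves (c). Since some contract is nonzero, (d) follows as well. ∎

For $m>0$ and $t\in\mathbb R$, define
$$\rho(t,m)=\sigma\,\frac{\varphi(t-m)\Phi(t)-\Phi(t-m)\varphi(t)}{\varphi(t)\int_{t-m}^t(t-u)\varphi(u)\,du}
=\sigma e^{tm-m^2/2}\,\frac{\int_0^\infty(1-e^{-mu})\varphi(u-t)\,du}{\int_0^m u\,\varphi(u-t)\,du}>0.\tag{3}$$
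This is the rate at which a CP can trade rent for slope.

**Lemma 3.** *Let $q>0$, $m=q/\sigma$, $t\in\mathbb R$ and $\rho=\rho(t,m)$. There is $\alpha>0$ such that the expected payment of every contract satisfies*
$$v(0)+\rho\,v'(q)\ge\alpha\,(v(q)-v(0)),$$
*with equality for bonus contracts of margin $t$ at $q$.*

*Proof.* For the unit bonus with margin $\tau$, the left side minus the right side is
$$\psi(\tau)=(1+\alpha)\Phi(\tau-m)-\alpha\Phi(\tau)+\rho\varphi(\tau)/\sigma .$$
Choose
$$\alpha=\frac{\Phi(t-m)+\rho\varphi(t)/\sigma}{\Phi(t)-\Phi(t-m)},$$
so that $\psi(t)=0$. The integral in the first expression in (3) equals $t(\Phi(t)-\Phi(t-m))+\varphi(t)-\varphi(t-m)$. Substituting shows that this expression for $\rho$ is equivalent to $\psi'(t)=0$.

The function
$$\psi'(\tau)/\varphi(\tau)=(1+\alpha)e^{\tau m-m^2/2}-\alpha-\rho\tau/\sigma$$
is strictly convex. Since $\psi(-\infty)=\psi(t)=0$, it has a second zero $t_0<t$. Thus $\psi$ increases up to $t_0$, decreases up to $t$, and increases afterwards. Hence $\psi\ge0$. Every contract is a nonnegative constant plus a mixture of unit bonuses, and the inequality follows by integration. ∎

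**Lemma 4.** *Suppose that in a positive equilibrium the maximizers of $U$ are exactly $0$ and $q^*$, that $U'(0)<0$, and that $\kappa:=-U''(q^*)>0$. Let $m=q^*/\sigma$. If $\mathrm{CP}_i$ offers a bonus contract with margin $t_i$ at $q^*$, then*
$$S_i=r_i+\kappa\,\rho(t_i,m).\tag{4}$$

*Proof.* Let $v^\tau$ be the expected payment of the bonus contract with margin $\tau$ and $v^\tau(q^*)-v^\tau(0)=T_i-R_i$. Put $R(\tau)=v^\tau(0)$. By (1), its slope at $q^*$ is
$$S(\tau)=\frac{T_i-R_i}{\sigma\int_0^me^{\tau u-u^2/2}du},$$
so $S'(\tau)<0$. With $\rho=\rho(t_i,m)$, Lemma 3 shows that $R(\tau)+\rho S(\tau)$ is minimal at $t_i$. Hence $R'(t_i)=-\rho S'(t_i)$.

After the deviation to $v^\tau$, the ISP still values $0$ and $q^*$ equally. For $\tau\ne t_i$ close to $t_i$, its objective is decreasing near $0$ and has nonzero slope at $q^*$. Its unique global maximizer is therefore the nearby critical point
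$$q^*+(S(\tau)-S_i)/\kappa+o(\tau-t_i).$$
The CP's utility changes by
$$S'(t_i)\Big[\frac{r_i-S_i}{\kappa}+\rho\Big](\tau-t_i)+o(\tau-t_i).$$
Both signs of $\tau-t_i$ are available, so the bracket vanishes. ∎

**Conventions for small $\sigma$.** Put $Q=\bar q(r_+)+1$. The letter $K$ denotes positive constants that depend only on $C,r_-,r_+$ and may change from line to line. We write $x\asymp x'$ for $x'/K\le x\le Kx'$. From now on, $o(1)$ refers to $\sigma\to0$ and is uniform in $n$ and the $r_i$. Note that $q^\circ\asymp1$, that $C',C''\asymp1$ on $[0,Q]$, and that $e^{-L^2/2}=\sigma$.

**Lemma 5.** *Let $q\in[q^\circ,Q]$, $m=q/\sigma$ and $\kappa\asymp nL/\sigma$. For small $\sigma$:*

(a) *If $|t-L|\le1$, then $\rho(t,m)=(1+o(1))\,\sigma e^{tm-m^2/2}/L$.*

(b) *If $|t-L|\le1$ and $q\le\theta$, then $\kappa\rho(t,m)\ge e^m/K$.*

(c) *If $t\le L+1$ and $q\ge\theta+4\sigma L$, then $\kappa\rho(t,m)\le\sigma^2$.*

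*Proof.* In (a), the two integrals in the last expression in (3) are $1+o(1)$ and $t+o(1)$. Part (b) follows because $q\le\theta$ means $n\ge e^{m^2/2}$.

For (c), the ratio of $\int_m^\infty u\varphi(u-t)du$ to $\int_0^m u\varphi(u-t)du$ increases with $t$ and is below $1$ at $t=L+1$. Using $1-e^{-mu}\le mu$ in (3), we get
$$\kappa\rho\le KLm\cdot ne^{(L+1)m-m^2/2}.$$
Since $m-L-1\ge\theta/\sigma+3L-1$,
$$\log n+(L+1)m-\frac{m^2}2\le\frac{(L+1)^2-(3L-1)^2}{2}=-4L^2+4L .$$
Thus $\kappa\rho\le KLm\,\sigma^8e^{4L}\le\sigma^2$. ∎

### B. Proof of Theorem 1

By Lemma 2(c), every nonzero contract is a bonus contract. Let $t_i$ be its margin at $q^*$. Sums that involve $t_i$ run over the nonzero contracts.

*Step 1: $q^*\ge q^\circ/4$.* If $q^+=q^*$, then Lemma 2(b) and (2) give $C'(q^*)\ge r$, so $q^*\ge q^\circ$.

Suppose instead that $q^+>q^*$ and $q^*<q^\circ/4$. Summing Lemma 2(a) and using $U(q^+)=U(q^*)$ gives $C(q^+)-C(q^*)\ge r(q^+-q^*)$. Hence $q^+>q^\circ$. By Lemma 2(a) and (2), every contract is then nonzero, with
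$$B_i(1-\Phi(t_i))\ge\tfrac34r_iq^\circ,\qquad B_i\Phi(t_i)\le\tfrac14r_iq^\circ .$$
So $\Phi(t_i)\le1/4$, and $t_i\le-1/2$ for all $i$. By (1) and (2), $U''(q^*)\ge n(C'(0)/2\sigma-K)>0$. This is impossible at a maximum.

*Step 2: a constant fraction of the CPs have margin close to $L$.* By (2), at least $nC(q^*)/(2r_+Q)\ge n/K$ CPs have $T_i\ge C(q^*)/2$. Since $\sum_iS_i\le Kn$, at least half of them have $S_i\le K$. Call this set $G$.

For $i\in G$ we have $h(t_i)=\sigma S_i/T_i\le K\sigma$. Thus $t_i>0$, and $v_i$ is concave on $[q^*,\infty)$. It follows that $S_i\ge r_i$: use Lemma 2(b) if $q^+=q^*$, and Lemma 2(a) with concavity otherwise. Hence $S_i,T_i\asymp1$ and $\varphi(t_i)\asymp\sigma$. In summary,
$$|G|\ge n/K,\qquad\text{and}\qquad S_i,T_i\asymp1,\quad|t_i-L|\le K/L\quad(i\in G).\tag{5}$$

*Step 3: concavity near $q^*$.* We claim that for each fixed $A$ there is a constant $K_A$ such that, for small $\sigma$,
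$$U''(q^*+\sigma x)\le-\frac{nL}{K_A\,\sigma}\qquad(|x|\le A/L).\tag{6}$$
If $t_i<0$, integrating (1) over $x\in[1,2]$ gives $v_i(q^*+2\sigma)-v_i(q^*)\ge\sigma e^{-2}S_ie^{-t_i}$. Since $U(q^*+2\sigma)\le U(q^*)$, these increments sum to at most $2\sigma nC'(Q)$. Together with (2), this yields
$$\sum_iS_i(1+e^{-t_i})\le Kn .$$
For $|x|\le1/2$ and all $t$, we have $-(t+x)e^{-tx-x^2/2}\le K(1+e^{-t})$. So by (1), the CPs outside $G$ contribute at most $Kn/\sigma$ to $U''$. Each CP in $G$ contributes at most $-r_-Le^{-2A-1}/(2\sigma)$. As $L\to\infty$, (6) follows.

*Step 4: no maximizer lies above $q^*$.* For $i\in G$, Lemma 2(a) and the bound $1-\Phi(t)\le\varphi(t)/t$ give
$$r_i(q^+-q^*)\le B_i(1-\Phi(t_i))\le\sigma S_i/t_i\le K\sigma/L .$$
By (6), $U$ is strictly concave over this range, so $q^+=q^*$.

Lemma 2(b) now gives $S_i\ge r_i$ for all $i$. Thus every contract is a bonus contract and $q^*\ge q^\circ$. Also $h(t_i)=\sigma S_i/T_i\ge\sigma/Q>h(L+1)$, so
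$$t_i\le L+1\quad\text{for all }i.\tag{7}$$

*Step 5: no maximizer lies in $(0,q^*)$.* Write $q=q^*-\sigma u$.

For $A/L\le u\le L$ and $i\in G$, we have $t_iu-u^2/2\ge A/3$. By (1) and (5), $U'(q)\ge ne^{A/3}/K-nC'(Q)$, which is positive for a large constant $A$. With (6), this shows that $U'>0$ on $[q^*-\sigma L,q^*)$.

For $u\ge L$ and $i\in G$, we have $v_i(q)\le B_i\Phi(t_i-L)\le2T_i/3$. All the $v_j$ are nondecreasing, so
$$U(q)-U(q^*)\le-n/K+nC'(Q)(q^*-q).$$
This is negative when $q^*-q\le\delta$, for a small constant $\delta\in(0,q^\circ)$.

Finally, for $0\le q\le q^*-\delta$ we have $u\ge\delta/\sigma$. By (1), (2) and (7),
$$U'(q)\le nC'(Q)e^{(L+1)u-u^2/2}-nC'(0)<0 .$$

*Step 6: conclusion.* By Steps 3–5 and Lemma 2(d), the maximizers are exactly $0$ and $q^*$. The ISP's utility is therefore $\sum_iR_i$. With $m=q^*/\sigma$, monotonicity of $h$ and (7) give
$$R_i=T_i\frac{\Phi(t_i-m)}{\Phi(t_i)}\le T_ie^{t_im-m^2/2}\le e^{-m^2/3}.$$
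This proves part 2. Lemma 4 applies and gives $S_i>r_i$, which proves part 1 and, by (2), that $q^*>q^\circ$.

By (6) and (7), $\kappa=\sigma^{-1}\sum_iS_it_i+nC''(q^*)\asymp nL/\sigma$. If $q^*\le\theta$, then (4) and Lemma 5(b) contradict $S_i\le K$ for $i\in G$. So $q^*>\theta$.

If $q^*\ge\theta+4\sigma L$, averaging (4) and using Lemma 5(c) gives $C'(q^*)-r\le\sigma^2$. Then $q^*\le q^\circ+K\sigma^2\le q^\circ+4\sigma L$. This completes part 3. ∎

### C. Proof of Theorem 2

In this proof the constants may also depend on $\varepsilon$. Let $q_0=\max\{q^\circ,\theta\}$.

*Step 1: construction.* Consider the rectangle
$$q\in[q_0,\,q_0+4\sigma L],\qquad\tau\in[L-\tfrac12,\,L+\tfrac12].$$
On it, $rq-C(q)\ge1/K$. With $m=q/\sigma$, define
$$t_i=\tau+\frac{\log(r_i/r)}m,\qquad\rho_i=\rho(t_i,m),\qquad\bar\rho=\frac1n\sum_i\rho_i,\qquad S_i=r_i+(C'(q)-r)\frac{\rho_i}{\bar\rho}.$$
Give $\mathrm{CP}_i$ the bonus contract with margin $t_i$ and slope $S_i$ at $q$. Then $U'(q)=0$ and $\kappa:=-U''(q)\asymp nL/\sigma$.

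Lemma 5(a) gives $\rho_i/\bar\rho=(1+o(1))r_i/r$. Since $L/m\to0$, we also have $\varphi(t_i)=(1+o(1))\varphi(\tau)$. Therefore
$$B_i=(1+o(1))\frac{r_i}r\,\frac{\sigma C'(q)}{\varphi(\tau)},\qquad v_i(q)=(1+o(1))B_i,\qquad v_i(0)=o(B_i).\tag{8}$$

Consider the continuous functions
$$F_1=\frac{U(q)-U(0)}n,\qquad F_2=C'(q)-r-\kappa\bar\rho .$$
Since $\sigma/\varphi(L\pm\frac12)\asymp e^{\pm L/2}$, (8) shows that $F_1<0$ at $\tau=L-\frac12$ and $F_1>0$ at $\tau=L+\frac12$.

At $q=q_0$ we have $F_2<0$. This is immediate if $q_0=q^\circ$, and follows from Lemma 5(b) if $q_0=\theta$. At $q=q_0+4\sigma L$, Lemma 5(c) gives $F_2\ge\sigma L/K-\sigma^2>0$.

The Poincaré–Miranda theorem [17] states that two continuous functions on a rectangle have a common zero if one has opposite signs on the horizontal sides and the other has opposite signs on the vertical sides. Fix such a zero and call its quality $q^*$. With $T_i=v_i(q^*)$ and $R_i=v_i(0)$, we have
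$$U(q^*)=U(0),\qquad S_i=r_i+\kappa\rho_i,\qquad B_i,\,T_i=\frac{r_i}rC(q^*)+o(1).\tag{9}$$
Also $y_i=q^*-\sigma t_i$. These give the formulas in the theorem. It remains to check that this is an equilibrium.

*Step 2: the ISP does not deviate.* Let $y^+=\max_jy_j<q^*-\sigma$. The targets differ by at most $K\sigma/m$. Hence, for every $j$:

- (P1) $v_j$ is concave on $[y^+,\infty)$.
- (P2) $v_j(q)\le2T_j/3\le T_j-1/K$ for $q\le y^+$.
- (P3) For fixed $\delta>0$, $v_j'=o(1)$ uniformly on $[0,q^*-\delta]$.

Fix a small constant $\delta$. By (P1), $q^*$ is the unique maximizer of $U$ on $[y^+,\infty)$. By (P2), $U(q)-U(q^*)\le-n/K+nC'(Q)\delta<0$ on $[q^*-\delta,y^+]$. By (P3), $U$ is strictly decreasing on $[0,q^*-\delta]$. So the best responses are $0$ and $q^*$.

*Step 3: no CP deviates.* Let $\mathrm{CP}_i$ switch to a contract with expected payment $\tilde v$, and let $q'$ be any resulting best response. Comparing $q'$ with $0$ and using (9) gives
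$$\tilde v(q')-\tilde v(0)\ge v_i(q')-R_i+U(q^*)-U(q').\tag{10}$$
Put $J(q)=r_iq+\sum_{j\ne i}v_j(q)-nC(q)$. By (10), the CP's gain $g$ satisfies
$$g\le J(q')-J(q^*)+R_i-\tilde v(0).\tag{11}$$
By (P1), $J$ is concave on $[y^+,\infty)$, with $J''\le-n/K$ on $[y^+,Q]$. By (9), $J'(q^*)=-\kappa\rho_i$. Call a quantity *negligible* if its absolute value is at most $e^{-1/(K\sigma^2)}$. Both $R_i$ and $\kappa\rho_i/n$ are negligible.

*Case 1: $|q'-q^*|\le\sigma$.* Let $p(q)=\rho((q-y_i)/\sigma,\,q/\sigma)$, so that $p(q^*)=\rho_i$. The ISP's first-order condition is $\tilde v'(q')=v_i'(q')-U'(q')$. Apply Lemma 3 at $q'$ to $\tilde v$, subtract the equality for $v_i$, and use (10). This gives
$$\tilde v(0)-R_i-p(q')U'(q')\ge\alpha\,(U(q^*)-U(q'))\ge0 .$$
So by (11), $g\le H(q')-H(q^*)$, where $H=J-pU'$. Moreover, $H'(q^*)=-\kappa\rho_i+\kappa\rho_i=0$. It suffices to show that $H$ is concave on $[q^*-\sigma,q^*+\sigma]$.

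Use the first expression in (3) for $p$. On this interval $|t-L|\le2$, while $t-m=-y_i/\sigma$ is constant and $y_i\ge1/K$. The numerator and its first two $t$-derivatives are bounded by $K\varphi(y_i/\sigma)$. The denominator is at least $\sigma^2$, and its first two $t$-derivatives are bounded. So $p$, $p'$ and $p''$ are negligible. The first three derivatives of $U$ are bounded by $Kn\sigma^{-3}$ there. Hence $(pU')''/n$ is negligible, and $H''<0$. Thus $g\le0$.

*Case 2: $q'\ge y^+$ and $|q'-q^*|>\sigma$.* We have
$$J(q^*\pm\sigma)-J(q^*)\le\sigma\kappa\rho_i-n\sigma^2/K<-R_i .$$
By concavity, $J(q')-J(q^*)<-R_i$, and (11) gives $g<0$. If $n=1$, then $J$ is concave on $[0,\infty)$ and this argument covers all remaining $q'$. So assume $n\ge2$.

*Case 3: $q^*-\delta\le q'<y^+$.* By (P2),
$$J(q')-J(q^*)\le-(n-1)/K+nC'(Q)\delta<-R_i ,$$
provided that $\delta$ was chosen small enough. Again $g<0$.

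*Case 4: $q'<q^*-\delta$.* The ISP weakly prefers $q'$ to $0$. By (P3), the CP's new utility is therefore at most
$$r_iq'-nC(q')+o(1)\,nq' .$$
If $n\ge2r_+/C'(0)$, this is nonpositive, while its old utility is positive.

Otherwise $n\le K$, so $\theta=o(1)$ and $q^*=q^\circ+o(1)$. Since $n\ge r_i/r$, the new utility is at most $\frac{r_i}r(rq'-C(q'))+o(1)$. The old utility is $\frac{r_i}r(rq^\circ-C(q^\circ))+o(1)$, which is larger because $q'\le q^\circ-\delta/2$. ∎

### D. Proof of Theorem 3 and Corollaries 1 and 2

Parts 1 and 2 of Theorem 3 follow from Theorems 1 and 2.

If all other CPs offer nothing, inducing quality $q$ costs a CP at least $nC(q)\ge nC'(0)q$. This proves the last claim of Theorem 3.

In part 3 we have $\theta\ge\bar q$, so Theorem 1 excludes positive equilibria. If $q^*=0$, a CP with a nonzero contract has negative utility, so all contracts are zero. This profile is an equilibrium, since $n\ge r_+/C'(0)$ for small $\sigma$.

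In the non-neutral regime the ISP's objective is separable, and each CP's utility depends only on its own contract and quality. The equilibria are thus the profiles of equilibria of the one-CP games. In such a game zero quality is not an equilibrium. Indeed, the CP can offer the contract of Theorem 2 with a slightly larger bonus, and then it earns a positive utility at every best response, as in the proof of Lemma 2(a). Corollary 1 now follows from Theorems 1 and 2 with $n=1$. Corollary 2 follows by substituting the bounds on the qualities into $SU=\sum_i(r_iq_i-C(q_i))$. ∎

### E. Proof of Proposition 1

By Lemma 2(c), the common contract is a bonus contract $(B,y)$. The sign of
$$U'(q)=n\big[B\varphi((q-y)/\sigma)/\sigma-ce^q\big]$$
is that of a strictly concave quadratic in $q$. So $q^*$ is the larger of two simple roots, $U''(q^*)<0$, and the only other possible maximizer is $0$. By Lemma 2(d), $0$ is a maximizer. The smaller root is then positive, and $U'(0)<0$.

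Let $t$ be the margin and $m=q^*/\sigma$. The conditions $U'(q^*)=0$ and $U(q^*)=U(0)$ give
$$\int_0^me^{tu-u^2/2}\,du=\int_0^me^{-\sigma u}\,du .$$
This determines $t=t(q^*)$ as a continuous function that does not depend on $n$, and it forces $t>-\sigma$. Since $\kappa=nce^{q^*}(1+t/\sigma)$, Lemma 4 reads
$$ce^{q^*}-r=n\,g(q^*),\qquad g(q)=ce^q\Big(1+\frac{t(q)}\sigma\Big)\rho\Big(t(q),\frac q\sigma\Big)>0 .$$
Hence $q^*\in(q^\circ,\bar q)$. Take $g_0$ to be the minimum of $g$ on $[q^\circ,\bar q]$. ∎

### F. Proof of Corollary 3

Under neutrality, the average of $k$ demands has law $N(q,\sigma_1^2/k)$. The deviations from this average are independent of it, and their law does not depend on $q$. Integrating them out turns any permitted contract into a nonnegative, nondecreasing function of the average with the same expected payment. Conversely, every contract on the average is permitted. The game is therefore that of Section II with $\sigma=\sigma_1/\sqrt k\to0$ and $\theta\to\sigma_1\sqrt{2/\gamma}$. Parts 1 and 2 follow from Theorems 1–3.

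For part 3, we first note that the non-neutral qualities are bounded away from $q^\circ$. For monotone contracts, each is either zero or covered by Proposition 1 with $n=1$. For linear contracts, each equals $\log(\beta r/c)$ for a fixed $\beta<1$ [1, Theorem 1].

Let $u_i$ be the non-neutral utility of $\mathrm{CP}_i$, and $e_i\ge0$ the ISP's net earnings from it. Then $u_i+e_i\le w(r)-\delta_0$ for some $\delta_0>0$ independent of $n$. In every positive neutral equilibrium the social utility per CP tends to $w(r)$, which proves the first claim.

In the equilibrium of Theorem 2, each CP obtains $w(r)-o(1)$ and the ISP's utility is nonnegative. An unconditional fee of $e_i+\delta_0/2$ from $\mathrm{CP}_i$ changes no incentives and, for large $n$, leaves every player strictly better off. ∎

## References

[1] F. Malik, M. K. Hanawal, Y. Hayel and J. Nair, "Revenue sharing in the Internet: A moral hazard approach and a net-neutrality perspective," arXiv:1908.09580, 2019.

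[2] F. Malik, M. K. Hanawal, Y. Hayel and J. Nair, "Revenue sharing on the Internet: A case for going soft on neutrality regulations," *ACM SIGMETRICS Performance Evaluation Review*, 2021, doi:10.1145/3453953.3453978.

[3] B. D. Bernheim and M. D. Whinston, "Common agency," *Econometrica*, vol. 54, 1986.

[4] P. Lefebvre and D. Martimort, "Reform for sale: A common agency model with moral hazard frictions," TSE Working Paper 1419, 2023.

[5] N. Maier and M. Ottaviani, "Information sharing in common agency: When is transparency good?" *Journal of the European Economic Association*, vol. 7, 2009.

[6] S. Zuo, "Distributional robustness of linear contracts," arXiv:2604.24732, 2026.

[7] T. Lachover, H. Shachnai et al., "Stable multi-principal contracts," arXiv:2612.13475, 2026.

[8] B. D. Bernheim and M. D. Whinston, "Menu auctions, resource allocation, and economic influence," *Quarterly Journal of Economics*, vol. 101, 1986.

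[9] M. Bagnoli and B. L. Lipman, "Provision of public goods: Fully implementing the core through private contributions," *Review of Economic Studies*, vol. 56, 1989.

[10] D. Martimort and L. Stole, "Menu auctions under asymmetric information," TSE Working Paper 1592, 2025.

[11] R. D. Innes, "Limited liability and incentive contracting with ex-ante action choices," *Journal of Economic Theory*, vol. 52, 1990.

[12] S. K. Kim, "Limited liability and bonus contracts," *Journal of Economics & Management Strategy*, vol. 6, 1997.

[13] P. Oyer, "A theory of sales quotas with limited liability and rent sharing," *Journal of Labor Economics*, vol. 18, 2000.

[14] J. A. Mirrlees, "The theory of moral hazard and unobservable behaviour: Part I," *Review of Economic Studies*, vol. 66, 1999.

[15] M. Frick, R. Iijima and Y. Ishii, "Monitoring with rich data," arXiv:2312.16789, 2023.

[16] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific Journal of Mathematics*, vol. 13, 1963.

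[17] W. Kulpa, "The Poincaré–Miranda theorem," *American Mathematical Monthly*, vol. 104, 1997.
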